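\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Distributed Learning with Dependent Samples:\\ A Scalar Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Lin proved that distributed kernel ridge regression (DKRR) keeps almost optimal learning rates on strong mixing sequences. We give a short, self-contained proof of their theorem. The original proof quotes a covariance inequality for Hilbert-valued variables whose bounded case contains Grothendieck's inequality. We show that no such tool is needed. Replacing each vector by its length times a random sign reduces every sampling error to the variance of a bounded real sum. The rest is the normal equation of ridge regression and the Schwarz inequality. The argument also gives their two theorems on kernel ridge regression, and a variant allows more local machines.
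\end{abstract}

\begin{IEEEkeywords}
Distributed learning, strong mixing, kernel ridge regression, Gaussian rounding.
\end{IEEEkeywords}

\section{Introduction}

Large data sets are often kept on several servers that cannot exchange raw records. They are also often recorded over time, so that neighboring samples are dependent. Distributed kernel ridge regression (DKRR) deals with the first feature by running kernel ridge regression (KRR) on each server and averaging the results. For i.i.d.\ samples and a moderate number of servers, the average learns at the optimal rate \cite{Zhang2015,Lin2017}. Sun and Lin \cite[Theorem 3]{SL} dealt with the second feature by proving an error bound for DKRR on strong mixing sequences. We give a simpler proof of that bound, under the same assumptions and for all parameter values they allow.

\subsection{Challenges for analysis}

The sampling errors of KRR are averages of infinite-dimensional random vectors, while strong mixing directly controls only bounded real variables. Treating a vector $(\xi_k(z))_k$ coordinate by coordinate produces $\sum_k\sup_z\xi_k(z)^2$, but the assumptions bound only $\sup_z\sum_k\xi_k(z)^2$. Sun and Lin cross this gap by quoting the inequality of Dehling and Philipp \cite[Lemma 2.2]{DP},
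\begin{equation}\label{DP}
 |E\langle X,Y\rangle-\langle EX,EY\rangle|\le 15\,\alpha(\sigma(X),\sigma(Y))^{1-2/p}\|X\|_p\|Y\|_p ,
\end{equation}
for Hilbert-valued $X,Y$. They use it with both $p=2+\delta$ and $p=\infty$.

This is a substantial tool: its case $p=\infty$ implies Grothendieck's inequality. Indeed, take a real $n\times n$ matrix $(a_{ij})$, unit vectors $v_i,w_j$ and a small $t>0$. Give $(\epsilon,\epsilon',i,j)\in\{\pm1\}^2\times\{1,\dots,n\}^2$ the probability $(2n)^{-2}+t\epsilon\epsilon'a_{ij}$, and put $X=\epsilon v_i$, $Y=\epsilon'w_j$. Then \eqref{DP} gives $|\sum a_{ij}\langle v_i,w_j\rangle|\le\frac{15}4\max\sum a_{ij}\epsilon_i\epsilon_j'$, the maximum being over all signs.

Our observation is that the individual covariances never have to be estimated. Only their sum is used, and that sum is the mean of a square. For a square, Bessel's inequality is enough to pass from vectors to real numbers.

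\subsection{Related work}

Optimal rates of KRR for i.i.d.\ samples were obtained in \cite{CDV}. For strong mixing samples, Sun and Wu \cite{SunWu} used the integral operator approach of \cite{SmaleZhou}, and \cite{SL} brought in the effective dimension and the distributed setting. Tong and Ng \cite{TongNg} later obtained nearly optimal rates, with a logarithmic factor, for spectral algorithms including KRR. Other forms of dependence are treated with vector-valued concentration inequalities in \cite{BZ,Nystrom,KVR}. An elementary analysis of ridge regression is given in \cite{MR}, but it relies on exchangeability. We know of no earlier simplification of \cite[Theorem 3]{SL}.

Our ingredients have the following sources. Lemma \ref{lem:round} is the Gaussian computation behind the ``little'' Grothendieck theorem, a much easier relative of Grothendieck's inequality; see \cite{Rietz,AlonNaor} and \cite[Sec.~5]{Pisier}. The variance bound of Lemma \ref{lem:var} is not new as a statement, since it follows from \cite{DP} or \cite{MPU} with another constant. Proposition \ref{prop:dec} is the error decomposition of \cite[Proposition 3]{SL}, derived here by testing one equation. The norm $\|\cdot\|_\lambda$ is standard in the smoothing spline literature; see, e.g., \cite{LSC}.

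\subsection{Contributions}

$\bullet$ {\it Methodology:} We replace \eqref{DP} by a three-line rounding argument. The four moment estimates in \cite[Lemmas 4 and 6]{SL} give way to one lemma about real functions. No moments of order $2+\delta$ occur, and $\delta$ enters only in the last step, where a minimum is bounded by a geometric mean. Apart from textbook facts on Hilbert spaces and Mercer kernels, everything we use is proved.

$\bullet$ {\it Theory:} We recover all three theorems of \cite{SL}, with constants independent of $\delta$. Their Theorem 1 no longer needs the Cordes inequality or the second order decomposition of inverse operators. Since the rounding holds for each realization of the sample, it also transfers higher moments. The Appendix, which the rest of the paper does not use, exploits this to allow more local machines.

Section II describes the sampling model and the algorithm, and Section III states the results. Section IV develops the tools, and Section V completes the proofs.

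\section{DKRR for Strong Mixing Sequences}

\subsection{Strong mixing sequences}

For $\sigma$-fields $\mathcal J,\mathcal K$, let $\alpha(\mathcal J,\mathcal K)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal J$ and $B\in\mathcal K$. A sequence $(z_i)$ has mixing coefficients at most $(\alpha_\ell)$ if
\[
 \alpha\big(\sigma(z_i:i\le k),\ \sigma(z_i:i\ge k+\ell)\big)\le\alpha_\ell\qquad\text{for all }k,\ell\ge1 .
\]
We put $\alpha_0=1/4$. The inequality then also holds for $\ell=0$, because an indicator has variance at most $1/4$.

\subsection{The DKRR estimator}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Put $\kappa^2=\sup_xK(x,x)$, so that $\|f\|_\infty\le\kappa\|f\|_K$. The sample $D$ consists of $N$ pairs $z=(x,y)$ and is split into parts $D_1,\dots,D_m$ of sizes $n_1,\dots,n_m$. For a sample $S$ and $\lambda>0$, KRR and DKRR are
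\[
 f_{S,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{|S|}\sum_{(x,y)\in S}(f(x)-y)^2+\lambda\|f\|_K^2\Big\},
 \qquad
 \overline f_{D,\lambda}=\sum_{j=1}^m\frac{n_j}Nf_{D_j,\lambda}.
\]

\section{Main Results}

\subsection{Setup and assumptions}

We keep the five assumptions of \cite{SL}.

{\it Assumption 1:} All samples have the same law $\rho$.

{\it Assumption 2:} Each $D_j$, and also $D$ in some order, has mixing coefficients at most $(\alpha_\ell)$.

{\it Assumption 3:} The law $\rho$ is carried by $\mathcal Z=\mathcal X\times[-M,M]$.

Let $\rho_X$ be the law of $x$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $f_\rho(x)=E[y|x]$. Put $L_Kf=\int K(x,\cdot)f(x)\,d\rho_X$ and $\mathcal N(\lambda)={\rm Tr}((L_K+\lambda I)^{-1}L_K)$.

{\it Assumption 4:} $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$.

{\it Assumption 5:} $f_\rho=L_K^rh_\rho$ with $h_\rho\in L^2_{\rho_X}$ and $1/2\le r\le1$.

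From now on $\lambda=N^{-1/(2r+s)}$. Errors are measured in the norm of the inner product
\[
 \langle f,g\rangle_\lambda=\langle f,g\rangle_\rho+\lambda\langle f,g\rangle_K ,
\]
which satisfies $\|f\|_\lambda\ge\max\{\|f\|_\rho,\,N^{-1/(4r+2s)}\|f\|_K\}$. For $\delta>0$, write
\[
 U_n=1+\sum_{\ell=1}^n\sqrt{\alpha_\ell},\qquad
 W_n=N^{\frac s{4r+2s}}+N^{\frac{2s+\delta}{(2r+s)(2\delta+4)}}\sum_{\ell=1}^n\alpha_\ell^{\frac\delta{4+2\delta}} .
\]
The first term of $N^{-1/2}W_N$ is $\lambda^r=N^{-r/(2r+s)}$. The letter $C$ denotes constants that depend only on $M,\kappa,C_0,r$ and $\|h_\rho\|_\rho$.

\subsection{Learning rates for KRR}

We begin with a single machine.

\begin{theorem}\label{thm:krr}
Let Assumptions 1--5 hold with $m=1$. For $\delta>0$, put
\[
 Q=\frac{W_N}{\sqrt{N\lambda}}=N^{-\frac{r-1/2}{2r+s}}+N^{-\frac12+\frac{s+\delta+1}{(2r+s)(\delta+2)}}\sum_{\ell=1}^N\alpha_\ell^{\frac\delta{4+2\delta}} .
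\]
Then $E\|f_{D,\lambda}-f_\rho\|_K\le C(1+Q)Q$. If $2r+s\ge2$, then also $E\|f_{D,\lambda}-f_\rho\|_\rho\le CN^{-1/2}U_NW_N$.
\end{theorem}

The first bound implies \cite[Theorem 1]{SL}, because $r\ge1/2$ and $s+\delta+1\le(s+1)(\delta+1)$. The second bound is \cite[Theorem 2]{SL}.

\subsection{Learning rates for DKRR}

The following is the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, for every $\delta>0$,
\begin{equation}\label{main}
 E\|\overline f_{D,\lambda}-f_\rho\|_\lambda\le CN^{-\frac{2r+s-1}{2r+s}}\sum_{j=1}^mU_{n_j}W_{n_j}+CN^{-\frac12}W_N .
\end{equation}
\end{theorem}

This contains \cite[Theorem 3]{SL}. That theorem assumes in addition $2r+s\ge2$. It bounds the maximum of $E\|\overline f_{D,\lambda}-f_\rho\|_\rho$ and $N^{-1/(4r+2s)}E\|\overline f_{D,\lambda}-f_\rho\|_K$ by the right side of \eqref{main}, with $2s+\delta$ enlarged to $2s+\delta+1$ in $W_n$.

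For algebraic mixing we obtain explicit rates. Here $C'$ may also depend on $c$ and $\gamma$.

\begin{corollary}\label{cor:rate}
Let Assumptions 1--5 hold with $\alpha_\ell\le c\ell^{-\gamma}$ for $\ell\ge1$, where $\gamma>1$. If $m\le N^{\frac{2r+s-2}{4r+2s}}$, then
\[
 E\|\overline f_{D,\lambda}-f_\rho\|_\lambda\le C'N^{-\frac r{2r+s}+\frac{1-s}{2\gamma(2r+s)}} .
\]
\end{corollary}

Corollaries 2 and 3 of \cite{SL} assume $\gamma>2+\frac{1-s}{(2r+s)\varepsilon}$. The extra exponent above is then less than $\varepsilon$, and it vanishes for $s=1$, so their upper bounds follow. The lower bound in those corollaries is the i.i.d.\ bound quoted from \cite{CDV}, which we do not reprove.

With faster mixing, the restriction on $m$ can be relaxed.

\begin{theorem}\label{thm:more}
Let Assumptions 1--5 hold with $\alpha_\ell\le c\ell^{-\gamma}$ for $\ell\ge1$, where $\gamma>3$. If $n_1=\dots=n_m$ and $m\le N^{\frac{2r-1}{4r+2s}}$, then
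\[
 E\|\overline f_{D,\lambda}-f_\rho\|_\lambda\le C'N^{-\frac r{2r+s}+\frac{2(1-s)}{\gamma(2r+s)}} .
\]
\end{theorem}

For large $\gamma$, almost optimal rates therefore hold without the condition $2r+s\ge2$, as Sun and Lin expected for KRR. In view of \cite{TongNg}, we claim no priority for the case $m=1$.

\section{Step-stones for Analysis}

Throughout, $S=(z_1,\dots,z_n)$ is one of $D,D_1,\dots,D_m$, ordered as in Assumption 2. Let $\rho_S$ be its empirical measure and put $\nu_S=\rho_S-\rho$. We write $\nu(\xi)=\int\xi\,d\nu$.

\subsection{Reduction to a single real function}

The first lemma replaces a vector of functions by one real function of the same size.

\begin{lemma}\label{lem:round}
Let $\xi=(\xi_1,\dots,\xi_d):\mathcal Z\to\mathbb R^d$ be bounded and measurable, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. Put $\xi_G(z)=|\xi(z)|\sgn(G\cdot\xi(z))$, where $|\cdot|$ is the Euclidean norm. For every finite signed measure $\nu$ on $\mathcal Z$,
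\[
 \sum_{k=1}^d\nu(\xi_k)^2\le\frac\pi2\,E_G\big[\nu(\xi_G)^2\big].
\]
\end{lemma}

\begin{proof}
For $w\in\mathbb R^d$, rotation invariance and $E|G_1|=\sqrt{2/\pi}$ give $E_G[\,|w|\sgn(G\cdot w)\,G\,]=\sqrt{2/\pi}\,w$. Take $w=\xi(z)$ and integrate against $\nu$ to get $E_G[\nu(\xi_G)G_k]=\sqrt{2/\pi}\,\nu(\xi_k)$. The variables $G_k$ are orthonormal, so the claim is Bessel's inequality.
\end{proof}

Mixing is used only through Ibragimov's inequality \cite{Ibragimov} for bounded real variables,
\begin{equation}\label{cov}
 |\Cov(X,Y)|\le4\,\alpha(\sigma(X),\sigma(Y))\,\|X\|_\infty\|Y\|_\infty .
\end{equation}
It holds because $\Cov(X,Y)=\int_{-1}^1\int_{-1}^1\Cov(1_{X>t},1_{Y>t'})\,dt\,dt'$ when $|X|,|Y|\le1$.

\begin{lemma}\label{lem:var}
Let $(\xi_k)$ be a countable family of measurable real functions on $\mathcal Z$ with $\sum_k\xi_k^2\le B^2$ and $\rho(\sum_k\xi_k^2)\le\sigma^2$. Then
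\[
 E\sum_k\nu_S(\xi_k)^2\le\frac\pi n\sum_{\ell=0}^{n-1}\omega_\ell,\qquad\text{where }\omega_\ell=\min\{\sigma^2,4\alpha_\ell B^2\}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that the family is finite. Fix $G$. Since $|\xi_G|\le B$ and $\rho(\xi_G^2)\le\sigma^2$, the Schwarz inequality and \eqref{cov} give $|\Cov(\xi_G(z_i),\xi_G(z_{i'}))|\le\omega_{|i-i'|}$. Summing over $i,i'$ gives $E[\nu_S(\xi_G)^2]\le\frac2n\sum_{\ell<n}\omega_\ell$. Now average over $G$ and apply Lemma \ref{lem:round} with $\nu=\nu_S$.
\end{proof}

\subsection{Error decomposition for DKRR}

On $\mathcal H_K$, the operator $L_K$ is positive and compact, and $\langle L_Kf,v\rangle_K=\langle f,v\rangle_\rho$. Let $(e_k)$ be an orthonormal basis of $\mathcal H_K$ with $L_Ke_k=\mu_ke_k$, where $0\le\mu_k\le\kappa^2$. Then $\phi_k=e_k/\sqrt{\mu_k+\lambda}$ is an orthonormal basis for $\langle\cdot,\cdot\rangle_\lambda$, and
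\begin{equation}\label{bases}
 \sum_ke_k(x)^2=K(x,x)\le\kappa^2,\qquad\sum_k\phi_k(x)^2\le\frac{\kappa^2}\lambda,\qquad\sum_k\|\phi_k\|_\rho^2=\mathcal N(\lambda).
\end{equation}

Assumption 5 says that $f_\rho=\sum_{\mu_k>0}\mu_k^{r-1/2}a_ke_k$ with $\sum a_k^2\le\|h_\rho\|_\rho^2$. Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. Since $\mu_k^{2r-1}\lambda^{2-2r}\le\mu_k+\lambda$,
\begin{equation}\label{bias}
 \|f_\lambda-f_\rho\|_\lambda^2=\sum_{\mu_k>0}\frac{\lambda^2\mu_k^{2r-1}}{\mu_k+\lambda}\,a_k^2\le\lambda^{2r}\|h_\rho\|_\rho^2 .
\end{equation}
Also $\|f_\lambda\|_K\le\|f_\rho\|_K\le\kappa^{2r-1}\|h_\rho\|_\rho$. Hence the residual $u(z)=y-f_\lambda(x)$ satisfies $|u|\le b:=M+\kappa^{2r}\|h_\rho\|_\rho$.

Define $P_S,R_S,T_S\ge0$ by
\[
 P_S^2=\sum_{i,k}\nu_S(e_i\phi_k)^2,\qquad R_S^2=\sum_k\nu_S(u\phi_k)^2,\qquad T_S^2=\sum_k\nu_S(ue_k)^2 .
\]
Expansions in either basis converge in $\mathcal H_K$, hence uniformly. So for $g,v\in\mathcal H_K$ the Schwarz inequality gives
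\begin{equation}\label{dual}
 |\nu_S(gv)|\le P_S\|g\|_K\|v\|_\lambda,\qquad|\nu_S(uv)|\le R_S\|v\|_\lambda,\qquad|\nu_S(uv)|\le T_S\|v\|_K .
\end{equation}

\begin{proposition}\label{prop:dec}
Let $g_S=f_{S,\lambda}-f_\lambda$. For every realization of the sample, $\|g_S\|_K\le T_S/\lambda$ and
\begin{equation}\label{dec}
 \|\overline f_{D,\lambda}-f_\lambda\|_\lambda\le R_D+\sum_{j=1}^m\frac{n_j}NP_{D_j}\|g_{D_j}\|_K .
\end{equation}
\end{proposition}

\begin{proof}
Let $v\in\mathcal H_K$. The first order condition for $f_{S,\lambda}$ is $\rho_S((u-g_S)v)=\lambda\langle f_{S,\lambda},v\rangle_K$. The definition of $f_\lambda$ gives $\rho(uv)=\langle L_K(f_\rho-f_\lambda),v\rangle_K=\lambda\langle f_\lambda,v\rangle_K$. Subtracting,
\begin{equation}\label{normal}
 \lambda\langle g_S,v\rangle_K+\rho_S(g_Sv)=\nu_S(uv).
\end{equation}
With $v=g_S$, this gives $\lambda\|g_S\|_K^2\le\nu_S(ug_S)\le T_S\|g_S\|_K$, which is the first claim.

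The left side of \eqref{normal} equals $\langle g_S,v\rangle_\lambda+\nu_S(g_Sv)$. Since $\sum_j\frac{n_j}N\nu_{D_j}=\nu_D$, averaging over the machines gives
\[
 \langle\overline f_{D,\lambda}-f_\lambda,v\rangle_\lambda=\nu_D(uv)-\sum_{j=1}^m\frac{n_j}N\nu_{D_j}(g_{D_j}v).
\]
Apply \eqref{dual} and take the supremum over $\|v\|_\lambda\le1$.
\end{proof}

\section{Proofs}

We prove the main theorem first.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
 A_n=\sum_{\ell=0}^{n-1}4\alpha_\ell,\qquad V_n=\sum_{\ell=0}^{n-1}\min\{\mathcal N(\lambda),4\kappa^2\alpha_\ell/\lambda\}.
\]
By \eqref{bases}, Lemma \ref{lem:var} applies to the families $(e_i\phi_k)$, $(u\phi_k)$ and $(ue_k)$. The respective values of $(B^2,\sigma^2)$ are $(\kappa^4/\lambda,\kappa^2\mathcal N(\lambda))$, $(b^2\kappa^2/\lambda,b^2\mathcal N(\lambda))$ and $(b^2\kappa^2,b^2\kappa^2)$. Thus
\begin{equation}\label{moments}
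 EP_S^2\le\frac{\pi\kappa^2V_n}n,\qquad ER_S^2\le\frac{\pi b^2V_n}n,\qquad ET_S^2\le\frac{\pi b^2\kappa^2A_n}n .
\end{equation}
Combining \eqref{bias}, Proposition \ref{prop:dec} and the Schwarz inequality, we get
\begin{equation}\label{explicit}
 E\|\overline f_{D,\lambda}-f_\rho\|_\lambda\le\lambda^r\|h_\rho\|_\rho+b\sqrt{\frac{\pi V_N}N}+\frac{\pi\kappa^2b}{N\lambda}\sum_{j=1}^m\sqrt{A_{n_j}V_{n_j}} .
\end{equation}

It remains to introduce $\delta$. Let $C_1=\max\{C_0,4\kappa^2\}$. Assumption 4 and the bound $\min\{p,q\}\le p^{2/(2+\delta)}q^{\delta/(2+\delta)}$ give
\begin{equation}\label{Vn}
 \frac{V_n}{C_1}\le\lambda^{-s}+\sum_{\ell=1}^n\min\Big\{\lambda^{-s},\frac{\alpha_\ell}\lambda\Big\}
 \le\lambda^{-s}+\lambda^{-\frac{2s+\delta}{2+\delta}}\sum_{\ell=1}^n\alpha_\ell^{\frac\delta{2+\delta}}\le W_n^2 .
\end{equation}
Moreover $A_n\le4U_n^2$, $\lambda^r\le N^{-1/2}W_N$ and $N\lambda=N^{\frac{2r+s-1}{2r+s}}$. Hence \eqref{explicit} implies \eqref{main}.
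\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krr}]
If $2r+s\ge2$, then $N\lambda\ge\sqrt N$, so the second bound follows from \eqref{main} with $m=1$.

For the first bound, take $v=g_S$ in \eqref{normal}, and apply \eqref{dec} to $S$ regarded as a single machine:
\[
 \lambda\|g_S\|_K^2\le R_S\|g_S\|_\lambda\le R_S^2+R_SP_S\|g_S\|_K .
\]
Solving this quadratic inequality gives
\begin{equation}\label{quad}
 \|g_S\|_K\le R_S/\sqrt\lambda+P_SR_S/\lambda .
\end{equation}
By \eqref{moments}, \eqref{Vn} and the Schwarz inequality, $E\|g_D\|_K\le C(Q+Q^2)$. Finally, \eqref{bias} gives $\|f_\lambda-f_\rho\|_K\le\lambda^{r-1/2}\|h_\rho\|_\rho\le CQ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Put $\tau=\lambda^{-(1-s)/\gamma}\ge1$, so that $\alpha_\ell/\lambda\le c\lambda^{-s}(\tau/\ell)^\gamma$. Since $\gamma>1$, we have $A_n\le C'$, and the first inequality in \eqref{Vn} gives
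\begin{equation}\label{Vtau}
 V_n\le C_1\lambda^{-s}\Big(1+\int_0^\infty\min\{1,c(\tau/t)^\gamma\}\,dt\Big)\le C'\tau\lambda^{-s}.
\end{equation}
The condition on $m$ says that $m/(N\lambda)\le N^{-1/2}$. As $N^{-1/2}\lambda^{-s/2}=\lambda^r$, the right side of \eqref{explicit} is at most $C'\sqrt\tau\,\lambda^r$, which is the claim.
\end{proof}

\section*{Appendix: Proof of Theorem \ref{thm:more}}

We write $\lesssim$ for inequality up to a constant $C'$, and keep $\tau=\lambda^{-(1-s)/\gamma}$.

We first bound a real fourth moment by the classical largest gap argument; see, e.g., \cite{DL}. Let $\xi$ be a real function with $|\xi|\le B$ and $\rho(\xi^2)\le\sigma^2$, and put $X_i=\xi(z_i)-\rho(\xi)$. For $i_1\le i_2\le i_3\le i_4$, cut the product $X_{i_1}X_{i_2}X_{i_3}X_{i_4}$ into two blocks at a largest gap $\ell$ between consecutive indices.

The covariance of the blocks has modulus at most $4\alpha_\ell(2B)^4$ by \eqref{cov}, and at most $2EX_1^4\le8B^2\sigma^2$ by H\"older's inequality. It is therefore at most $16B^2\omega_\ell$, with $\omega_\ell$ as in Lemma \ref{lem:var}. The product of the block means vanishes unless the cut is in the middle, and then it is at most $\omega_{i_2-i_1}\omega_{i_4-i_3}$. At most $3n(\ell+1)^2$ such quadruples have largest gap $\ell$. Hence
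\[
 E[\nu_S(\xi)^4]\lesssim\frac1{n^2}\Big(\sum_{\ell<n}\omega_\ell\Big)^2+\frac{B^2}{n^3}\sum_{\ell<n}(\ell+1)^2\omega_\ell .
\]
Lemma \ref{lem:round} and Jensen's inequality give $(\sum_{k\le d}\nu_S(\xi_k)^2)^2\le\frac{\pi^2}4E_G[\nu_S(\xi_G)^4]$. So the same bound holds for $E[(\sum_k\nu_S(\xi_k)^2)^2]$ under the hypotheses of Lemma \ref{lem:var}.

Now take $S=D_j$, $n=N/m$ and the family $(e_i\phi_k)$. Then $B^2=\kappa^4/\lambda$ and $\omega_\ell\lesssim\lambda^{-s}\min\{1,(\tau/\ell)^\gamma\}$, where the minimum is $1$ for $\ell=0$. Since $\gamma>3$, we have $\sum\omega_\ell\lesssim\tau\lambda^{-s}$ and $\sum(\ell+1)^2\omega_\ell\lesssim\tau^3\lambda^{-s}$. Put $\theta=P_S/\sqrt\lambda$ and $q=\tau\lambda^{-1-s}/n$. Using $\lambda\le1$, \eqref{moments} and \eqref{Vtau}, we obtain
\[
 E\theta^4\lesssim q^2+q^3,\qquad E\theta^2\lesssim q,\qquad ER_S^2\lesssim\lambda q .
\]
By \eqref{quad} and the Schwarz inequality,
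\[
 E[P_S\|g_S\|_K]\le E[(\theta+\theta^2)R_S]\lesssim\sqrt\lambda\,q(1+q).
\]
The condition on $m$ reads $m\le\lambda^{1/2-r}$, so $q=\tau m\lambda^{2r-1}\le\tau\lambda^{r-1/2}\le\tau$. The last display is therefore $\lesssim\tau^2\lambda^r$. Also $ER_D\lesssim\sqrt\tau\,\lambda^r$ by \eqref{moments} and \eqref{Vtau}. Now \eqref{bias} and \eqref{dec} give $E\|\overline f_{D,\lambda}-f_\rho\|_\lambda\lesssim\tau^2\lambda^r$, which proves Theorem \ref{thm:more}.\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}

\bibitem{AlonNaor} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' {\it SIAM J. Comput.}, vol. 35, pp. 787--803, 2006.

\bibitem{BZ} G. Blanchard and O. Zadorozhnyi, ``Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods,'' {\it Bernoulli}, vol. 25, no. 4B, 2019.

\bibitem{CDV} A. Caponnetto and E. De Vito, ``Optimal rates for the regularized least-squares algorithm,'' {\it Found. Comput. Math.}, vol. 7, pp. 331--368, 2007.

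\bibitem{DP} H. Dehling and W. Philipp, ``Almost sure invariance principles for weakly dependent vector-valued random variables,'' {\it Ann. Probab.}, vol. 10, pp. 689--701, 1982.

\bibitem{DL} P. Doukhan and S. Louhichi, ``A new weak dependence condition and applications to moment inequalities,'' {\it Stochastic Process. Appl.}, vol. 84, pp. 313--342, 1999.

\bibitem{Ibragimov} I. A. Ibragimov, ``Some limit theorems for stationary processes,'' {\it Theory Probab. Appl.}, vol. 7, pp. 349--382, 1962.

\bibitem{KVR} O. Kachaiev, S. Villa, and L. Rosasco, ``Learning ergodic dynamical systems from a finite trajectory,'' arXiv:2607.22399, 2026.

\bibitem{Lin2017} S.-B. Lin, X. Guo, and D.-X. Zhou, ``Distributed learning with regularized least squares,'' {\it J. Mach. Learn. Res.}, vol. 18, no. 92, pp. 1--31, 2017.

\bibitem{LSC} M. Liu, Z. Shang, and G. Cheng, ``How many machines can we use in parallel computing for kernel ridge regression?'' arXiv:1805.09948, 2018.

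\bibitem{MPU} F. Merlev\`ede, M. Peligrad, and S. Utev, ``Sharp conditions for the CLT of linear processes in a Hilbert space,'' {\it J. Theoret. Probab.}, vol. 10, pp. 681--693, 1997.

\bibitem{MR} J. Mourtada and L. Rosasco, ``An elementary analysis of ridge regression with random design,'' arXiv:2203.08564, 2022.

\bibitem{Pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' {\it Bull. Amer. Math. Soc.}, vol. 49, pp. 237--323, 2012.

\bibitem{Rietz} R. E. Rietz, ``A proof of the Grothendieck inequality,'' {\it Israel J. Math.}, vol. 19, pp. 271--276, 1974.

\bibitem{SmaleZhou} S. Smale and D.-X. Zhou, ``Learning theory estimates via integral operators and their approximations,'' {\it Constr. Approx.}, vol. 26, pp. 153--172, 2007.

\bibitem{SunWu} H. Sun and Q. Wu, ``Regularized least square regression with dependent samples,'' {\it Adv. Comput. Math.}, vol. 32, pp. 175--189, 2010.

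\bibitem{Nystrom} Z. Sun, M. Dai, Y. Wang, and S.-B. Lin, ``Nystr\"om regularization for time series forecasting,'' arXiv:2111.07109, 2021.

\bibitem{SL} Z. Sun and S.-B. Lin, ``Distributed learning with dependent samples,'' {\it IEEE Trans. Inf. Theory}, vol. 68, no. 9, pp. 6003--6020, 2022; arXiv:2002.03757.

\bibitem{TongNg} H. Tong and M. Ng, ``Spectral algorithms for learning with dependent observations,'' {\it J. Comput. Appl. Math.}, vol. 437, art. 115437, 2024.

\bibitem{Zhang2015} Y. Zhang, J. Duchi, and M. Wainwright, ``Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates,'' {\it J. Mach. Learn. Res.}, vol. 16, pp. 3299--3340, 2015.

\end{thebibliography}

\end{document}
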